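# Beyond the root-$n$ rate for loadings in factor-guided functional PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In factor-guided functional principal component analysis (FaFPCA), the $p$ curves of each of $n$ subjects are driven by $q$ factor processes, each with its own eigenfunctions. The known rate for the loadings is $n^{-1/2}$ at best, however finely the curves are recorded. We ask whether this is a limit of the model. We assume fixed $q\ge2$, $p\ge 2q$, orthogonal loadings, independent sub-Gaussian scores, and Gaussian white noise at the level of $m$ time points per curve. From weighted moment equations we construct an estimator that needs neither iteration nor knowledge of the factor covariances. For Gaussian factors with fixed, distinct, nonzero covariances and $m\to\infty$, the root-$n$ rate can be beaten if and only if the laws of the factors are pairwise mutually singular. We then consider classes in which the first $d$ basis coefficients, blurred by noise of variance $d^{-\alpha}$, separate every two factors by a Jeffreys divergence of order at least $d^{s}$, where $\alpha>1$ and $0<s<\alpha$. The minimax rate in probability for the squared error of the loadings is
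$$
\frac1{nm}+\frac1{n(mp)^{s/\alpha}}+n^{-\kappa(s)},\qquad 
\kappa(s)=\begin{cases}2/(2-s),& s\le 1,\\ 1+s,& s\ge 1.\end{cases}
$$
The estimator attains it without knowing $s$ or $\alpha$.

## 1 Introduction

Many studies now record a large number of curves on each subject, and factor models are a standard way to summarize them. Tavakoli et al. (2019) and Guo et al. (2021) developed such models for functional time series, with the loading space or the common component as the target. Wen and Lin (2022) proposed FaFPCA, in which each factor is a random curve with its own Karhunen–Loève expansion. A related Bayesian model appears in Jaoua et al. (2026). In FaFPCA the individual columns of the loading matrix matter, because a rotation of the loadings mixes the factors and changes their eigenfunctions.

Wen and Lin estimate the loadings by the eigenvectors of the time-integrated covariance matrix and obtain the rate $n^{-1/2}+p^{-1/2}$. In their simulations the error of the loadings does not fall when the number of time points per curve grows from 5 to 50. They explain this by noting that the loadings are learned mainly from the $n$ subjects. This raises a question: **is the root-$n$ barrier a property of the model, or of integrating over time?**

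Two lines of work bear on it. The first is second-order blind source separation, where differences between temporal covariances identify a mixing matrix (Belouchrani et al., 1997; Pham and Garat, 1997). The closest result known to us is that of Yeredor (2010), who derived Cramér–Rao bounds and likelihood equations for Gaussian sources with general, known covariance matrices. Pham and Cardoso (2001) observed superefficient separation of noise-free sources that have silent periods. The second line concerns the dichotomy of Feldman (1958) and Hájek (1958): two Gaussian processes are either equivalent or mutually singular. Singularity underlies near-perfect classification of curves (Delaigle and Hall, 2012; Berrendero et al., 2018).

These results suggest that one subject can carry unbounded information about the rotation. They do not say how much of it can be used when the covariances are unknown infinite-dimensional parameters. To our knowledge, no minimax rate is available for that problem.

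We solve it for a fixed number of factors with independent sub-Gaussian scores, observed in white noise. Let $J_d$ be the smallest Jeffreys divergence between two factors, computed from the covariances of their first $d$ noisy coefficients. We show that the rotation can be estimated with squared error of order
$$
\frac1{nJ_d}+\frac{d^2}{n^2J_d^2}+\frac1{(nm)^2},
$$
for $d$ up to a small multiple of $n$, and that $d$ can be chosen from the data at no cost in rate. For Gaussian factors, this characterizes when the root-$n$ barrier can be broken. For polynomially growing divergence we prove a matching lower bound. The resulting rate can be any power of $n$ faster than the parametric one, and its exponent changes form at squared error $n^{-2}$.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 works out examples, and Section 5 discusses limitations. The proofs are in the Supplementary Materials.

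## 2 Model and Estimation

### 2.1 FaFPCA Model

For independent and identically distributed subjects $i=1,\dots,n$, the model is
$$
X_i(t)=Bh_i(t)+u_i(t),\qquad h_{ij}(t)=\sum_{k\ge1}\xi_{ijk}\phi_{jk}(t),\quad j=1,\dots,q.
$$
Here $B$ is $p\times q$ with $p^{-1}B'B=I_q$. Factor $j$ has covariance operator $C_j$, with eigenfunctions $\phi_{jk}$ and eigenvalues $\rho_{jk}=\operatorname{var}(\xi_{ijk})$. Its rank may be finite or infinite. Wen and Lin also require the sample scores to be exactly orthogonal. We treat the scores as random and take the population loadings as the target.

Fix an orthonormal basis $(\psi_k)$ of $L^2[0,1]$ and put $h_i^{[k]}=\int h_i\psi_k\in\mathbb R^q$. We observe
$$
x_{ik}=Bh_i^{[k]}+m^{-1/2}u_{ik},\qquad k\ge1, \tag{1}
$$
where the $u_{ik}$ are independent $N(0,I_p)$ vectors, independent of the factors, and $m\in[1,\infty)$ is known.

This is the white-noise form of a design with $m$ time points and unit error variance. It also contains the case of a common grid of $m$ points. In that case, take $m$ contrasts that are orthonormal for the uniform measure on the grid, and let the later coefficients be pure noise.

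Write
$$
U=p^{-1/2}B,\qquad \lambda=\frac1{mp}.
$$
Then $\lambda$ is the noise variance in each coordinate of $p^{-1}B'x_{ik}$. The order and signs of the factors are arbitrary, so we use the loss
$$
\ell(\hat B,B)=\min_\Pi p^{-1}\|\hat B\Pi-B\|^2,
$$
where $\Pi$ ranges over signed permutation matrices and $\|\cdot\|$ is the Frobenius norm.

For positive definite $d\times d$ matrices, define
$$
J(\Sigma_1,\Sigma_2)=\operatorname{tr}(\Sigma_1^{-1}\Sigma_2+\Sigma_2^{-1}\Sigma_1)-2d .
$$
This is twice the sum of the two Kullback–Leibler divergences between $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$. Let $C_{j,d}$ be the covariance matrix of the first $d$ coefficients of factor $j$, and put
$$
J_d(t)=\min_{j\ne k}J(C_{j,d}+tI_d,\;C_{k,d}+tI_d),\qquad t>0 .
$$
By the data processing inequality, $J_d(t)$ is nondecreasing in $d$ and nonincreasing in $t$. We write $J_\infty(t)$ for its limit in $d$.

### 2.2 Estimation Procedure

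Suppose first that the column space of $B$ is known. After projection on it, the first $d$ coefficients of a subject have covariance
$$
S=\sum_{j=1}^q v_jv_j'\otimes\Sigma_j,\qquad \Sigma_j=C_{j,d}+\lambda I_d,
$$
where the orthogonal matrix $(v_1,\dots,v_q)$ is the unknown rotation.

**Proposition 1.** *For every symmetric $q\times q$ matrix $Z$,*
$$
\big\|S^{-1/2}\{(Z\otimes I_d)S-S(Z\otimes I_d)\}S^{-1/2}\big\|^2=2\sum_{j<k}(v_j'Zv_k)^2J(\Sigma_j,\Sigma_k).
$$

If the $\Sigma_j$ are distinct, the null space of this quadratic form is therefore spanned by the matrices $v_jv_j'$. Its other eigenvalues are exactly the pairwise divergences. We estimate the null space as follows.

Split the subjects into six groups $G_1,\dots,G_6$ of size $n_0=\lfloor n/6\rfloor$.

**Step 1.** Let $\hat U$ contain the $q$ leading eigenvectors of $\sum_{i\in G_1}\sum_{k\le d_0}x_{ik}x_{ik}'$, where $d_0$ is a fixed integer. This is the estimator of Wen and Lin applied to $d_0$ coefficients. We use only its column space.

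**Step 2.** Let $y_i\in\mathbb R^q\otimes\mathbb R^d$ collect the vectors $p^{-1/2}\hat U'x_{ik}$, $k\le d$. Put $\hat S_a=n_0^{-1}\sum_{i\in G_a}y_iy_i'$. For any $q\times q$ matrix $Z$, define
$$
\Psi_a(Z)=\hat S_2^{-1/2}\{(Z\otimes I_d)\hat S_a-\hat S_a(Z'\otimes I_d)\}\hat S_2^{-1/2},
$$
$$
\hat Q_d(Z)=\langle\Psi_5(Z),\Psi_6(Z)\rangle+\mu\|Z-Z'\|^2,\qquad \mu=nm^2. \tag{2}
$$
This is a quadratic form in $q^2$ variables.

**Step 3.** Project an independent standard Gaussian $q\times q$ matrix on the span of the eigenvectors of $\hat Q_d$ with the $q$ smallest eigenvalues. Let $\hat V$ contain the eigenvectors of the symmetric part of the result. The estimator is
$$
\hat B=p^{1/2}\hat U\hat V .
$$

In (2), symmetry is encouraged by a penalty and is not imposed. The reason is that $\hat U'U$ is only approximately orthogonal, and a very large divergence could magnify the discrepancy.

Three ingredients are borrowed. Recovering a decomposition from approximate solutions of commutation equations follows Maehara and Murota (2011). Diagonalizing a random linear combination is an old device, analyzed by He and Kressner (2024). Multiplying moment estimates from independent observations removes the bias caused by many moment conditions; see Angrist and Krueger (1995), and Newey and Windmeijer (2009) for the second-order variance that many moments produce.

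### 2.3 Determining the number of basis functions

Let $\mathcal D_n=\{d_0,2d_0,4d_0,\dots\}\cap[1,c_0n]$, where $c_0$ is a small constant. For $d\in\mathcal D_n$, form (2) with $\Psi_3,\Psi_4$ in place of $\Psi_5,\Psi_6$. Let $\hat g_d$ be the positive part of its $(q+1)$th smallest eigenvalue. With
$$
r(d,g)=\frac1{\sqrt{ng}}+\frac d{ng},\qquad r(d,0)=\infty,
$$
choose $\hat d$ to minimize $r(d,\hat g_d)$ over $\mathcal D_n$. From now on, $\hat B$ denotes the estimator with $d=\hat d$.

## 3 Theoretical Properties

Fix $q\ge2$, $d_0\ge1$ and $L\ge2$. We use the following conditions.

* **(A1)** The standardized scores $\omega_{ijk}=\rho_{jk}^{-1/2}\xi_{ijk}$, for $\rho_{jk}>0$, are independent and centered, with $\mathbb E\exp(\omega_{ijk}^2/L^2)\le2$.
* **(A2)** For every $j$, $\operatorname{tr}C_j\le L$ and $\operatorname{tr}C_{j,d_0}\ge1/L$. Moreover, $J_{d_0}(1)\ge1/L$.
* **(A3)** For given $\alpha>1$ and $0<s<\alpha$, $J_d(d^{-\alpha})\ge d^s/L$ for all $d\ge d_0$.

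Independent Gaussian factors satisfy (A1). Any fixed, distinct, nonzero covariances satisfy (A2) once $d_0$ and $L$ are large enough. In particular, the total variances may be tied, and no eigengap or smoothness of the eigenfunctions is required. Condition (A3) says how quickly the factors separate as the resolution improves. It is used only in Theorem 3.

All statements are uniform. We write $V=O_p(a)$ if
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup P(V>Ma)=0,
$$
where the supremum is over $p\ge q$, $m\ge1$ and all models satisfying the stated conditions.

**Theorem 1.** *Assume (A1) and (A2), and let $c_0$ be small enough in terms of $q$ and $L$. Put*
$$
\mathcal R_n=\min_{d\in\mathcal D_n}\Big\{\frac1{nJ_d(\lambda)}+\frac{d^2}{n^2J_d(\lambda)^2}\Big\}.
$$
*Then*
$$
\ell(\hat B,B)=O_p\Big(\frac1{nm}+\mathcal R_n\Big),\qquad
\min_\Pi\|p^{-1}\Pi'\hat B'B-I_q\|^2=O_p\Big(\frac1{(nm)^2}+\mathcal R_n\Big).
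$$

The term $1/(nm)$ is the error of the loading space, and $\mathcal R_n$ comes from the rotation. The second bound controls how much of one factor leaks into another in the estimated factor curves $p^{-1}\hat B'X_i$. Taking $d=d_0$ shows that $\mathcal R_n=O(1/n)$, so the estimator is always at least root-$n$ consistent.

The next bound holds even when the covariances are known.

**Theorem 2.** *Let $p\ge2q$, and let the factors be independent Gaussian processes with given covariances satisfying (A2). There is $c>0$, depending only on $q$ and $L$, such that*
$$
\inf_{\tilde B}\sup_BP\Big[\ell(\tilde B,B)\ge c\Big\{\frac1{nm}+\frac1{nJ_\infty(\lambda)}\Big\}\Big]\ge c,
$$
*where the infimum is over all estimators.*

The quantity $nJ_\infty(\lambda)$ is the Fisher information for rotating the least separated pair of factors. It is the counterpart, for orthogonal mixing, of the information computed by Yeredor (2010). Together, the two theorems tell when the barrier can be broken.

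**Corollary 1.** *Let the factors be independent Gaussian processes with fixed covariances satisfying (A2). Let $n\to\infty$ and $m\to\infty$, with $p\ge2q$ arbitrary. An estimator with $n\,\ell\to0$ in probability, uniformly in $B$, exists if and only if the laws of the factors are pairwise mutually singular. In that case $\hat B$ is such an estimator.*

Our main result shows that neither the term $d^2/(nJ_d)^2$ nor the restriction $d\le c_0n$ is an artifact of the method. Let $\mathcal F$ be the class of models satisfying (A1)–(A3), with arbitrary $B$ such that $p^{-1}B'B=I_q$.

**Theorem 3.** *Let $\alpha>1$, $0<s<\alpha$ and $p\ge2q$. Let $L$ be large enough in terms of $q,\alpha,s$, and let $c_0$ be as in Theorem 1. Put*
$$
\mathcal R^*=\frac1{nm}+\frac1{n(mp)^{s/\alpha}}+n^{-\kappa(s)},\qquad
\kappa(s)=\begin{cases}2/(2-s),& s\le 1,\\ 1+s,& s\ge 1.\end{cases}
$$
*Then $\ell(\hat B,B)=O_p(\mathcal R^*)$ uniformly over $\mathcal F$. Conversely, there is $c>0$, not depending on $n,m,p$, such that for all sufficiently large $n$,*
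$$
\inf_{\tilde B}\sup_{\mathcal F}P\{\ell(\tilde B,B)\ge c\,\mathcal R^*\}\ge c .
$$

**Remark 1.** The first term of $\mathcal R^*$ improves with the number of time points but not with the number of variables. The second improves with both, and it quantifies the blessing of dimensionality for the loadings. The third remains when the noise disappears, and it arises because the covariances are unknown. In the testing problem used for $s\ge1$, someone who knew the covariances could find the rotation exactly from one noise-free subject.

**Remark 2.** The change of exponent at $s=1$ reflects two different obstacles. For $s<1$, the difference between two factors can be spread over the $d^2$ entries of a covariance matrix, and it becomes too weak to learn beyond $d\asymp n^{1/(2-s)}$. For $s\ge1$, the difference can be used up to $d\asymp n$. Beyond that point, even a subspace on which one factor vanishes can be hidden from $n$ subjects.

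## 4 Examples

**Example 1 (integrating over time).** Let $q=2$ and $\operatorname{tr}C_1\ne\operatorname{tr}C_2$, and suppose the curves are observed completely and without noise. The eigenvectors of the integrated sample covariance make an angle $\hat\theta$ with the true loadings, where
$$
\tan2\hat\theta=\frac{2a_{12}}{a_{11}-a_{22}},\qquad a_{jk}=\frac1n\sum_i\int h_{ij}h_{ik}.
$$
Under (A1), the central limit theorem gives
$$
\sqrt n\,\hat\theta\ \to\ N\Big(0,\frac{\operatorname{tr}(C_1C_2)}{(\operatorname{tr}C_1-\operatorname{tr}C_2)^2}\Big).
$$
So this estimator stays at squared error $1/n$ whenever $C_1C_2\ne0$, even with perfect data.

**Example 2 (finitely many eigenfunctions).** Suppose the covariances are fixed, nonzero and of finite rank, and no two have the same range. For large $d_0$, the ranges of the $C_{j,d_0}$ also differ. For each pair of factors, some contrast then has zero variance under one factor and positive variance under the other. Hence $J_{d_0}(\lambda)\ge c/\lambda$.

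Theorem 1 gives $\ell(\hat B,B)=O_p\{1/(nm)\}$, which is optimal for Gaussian factors by Theorem 2. The squared leakage between factors is $O_p\{1/(nmp)+1/(nm)^2\}$.

**Example 3 (shared eigenfunctions).** Let $q=2$. Suppose both factors have eigenfunctions $\psi_k$, with eigenvalues $k^{-\alpha}$ and $k^{-\alpha}(1+k^\beta)$, where $\alpha>1$ and $-1/2<\beta<\alpha-1$. Then
$$
J_d(d^{-\alpha})\asymp\sum_{k\le d}\frac{k^{2\beta}}{1+k^\beta}.
$$
So (A3) holds with $s=1+2\beta$ for $\beta\le0$, and with $s=1+\beta$ for $\beta\ge0$.

When $m$ is large enough, the squared error is $O_p(n^{-2})$ if one covariance is twice the other. It is $O_p(n^{-4})$ if the eigenvalues decay like $k^{-4}$ and $k^{-2}$. The estimator of Example 1 has squared error of order $1/n$ in both cases.

## 5 Discussion

In FaFPCA the factors differ in their temporal covariances, and these differences carry information about the loadings. Integration over time keeps only the total variances. Under model (1) and Conditions (A1)–(A3), a weighted commutation equation uses the remaining information at the optimal rate.

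Our results do not cover subject-specific observation times, correlated measurement errors, scores that are uncorrelated but dependent, or a growing number of factors. They concern rates only. Sample splitting simplifies the proofs at a cost in constants, and we have not studied finite-sample performance.

## Supplementary Materials A: Notations

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|_{\rm op}$ for the operator norm. For linear maps on matrices, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Constants $c,C>0$ may change from line to line and never depend on $n,m,p,d$. We use three standard facts.

**(F1)** With probability at least $1-2e^{-t^2/2}$, a standard Gaussian $a\times b$ matrix has largest singular value at most $\sqrt a+\sqrt b+t$ and, if $a\ge b$, smallest singular value at least $\sqrt a-\sqrt b-t$ (Davidson and Szarek, 2001).

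**(F2)** The sample second-moment matrix of $n_0$ independent, centered, isotropic sub-Gaussian vectors in $\mathbb R^N$ is within $1/4$ of $I_N$ in operator norm with probability at least $1-2e^{-cn_0}$, provided $N\le cn_0$. Here $c$ depends only on the sub-Gaussian norm (Vershynin, 2018, Theorem 4.6.1).

**(F3)** Let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation distance is at most $\mathsf H$, and $\mathsf H^2\le\mathrm{KL}$. Also, $\mathsf H^2$ is subadditive over independent components (Tsybakov, 2009, Section 2.4).

## Supplementary Materials B: Proofs

### Proof of Proposition 1

In the basis $(v_j)$, block $(j,k)$ of the matrix inside the norm is
$$
(v_j'Zv_k)\,\Sigma_j^{-1/2}(\Sigma_k-\Sigma_j)\Sigma_k^{-1/2}.
$$
Its squared norm is $(v_j'Zv_k)^2J(\Sigma_j,\Sigma_k)$. Summing over $j\ne k$ gives the result. ∎

### Proof of Theorem 1

We first control the loading space. Put $\eta=\|(I-\hat U\hat U')U\|^2$.

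**Lemma 1.** $\eta=O_p\{1/(nm)\}$.

*Proof.* The case $p=q$ is trivial. Otherwise, let $Y$ have columns $p^{-1/2}x_{ik}$, for $i\in G_1$ and $k\le d_0$. Put $Y_1=U'Y$ and $Y_2=U_\perp'Y$, where $U_\perp$ completes $U$ to an orthogonal matrix. Then $Y_2$ has independent $N(0,\lambda)$ entries and is independent of $Y_1$.

By Chebyshev's inequality, (F1) and $\lambda p\le1$,
$$
n_0^{-1}Y_1Y_1'=\operatorname{diag}(\operatorname{tr}C_{j,d_0})+d_0\lambda I_q+O_p(n^{-1/2}),\qquad
n_0^{-1}\|Y_2\|_{\rm op}^2\le d_0\lambda+O_p(n^{-1/2}).
$$
Let $\hat U_\perp$ and $\hat\Lambda_\perp$ contain the last $p-q$ eigenvectors and eigenvalues of $YY'$. By the Courant–Fischer theorem, these eigenvalues are at most $\|Y_2\|_{\rm op}^2$. With probability tending to one, they therefore lie at least $n_0/(2L)$ below the spectrum of $Y_1Y_1'$.

As in Davis and Kahan (1970), the identity
$$
\hat\Lambda_\perp\hat U_\perp'U-\hat U_\perp'U\,Y_1Y_1'=\hat U_\perp'U_\perp Y_2Y_1'
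$$
then gives $\eta\le(2L/n_0)^2\|Y_2Y_1'\|^2$. Finally, $\mathbb E\|Y_2Y_1'\|^2=\lambda(p-q)\,\mathbb E\|Y_1\|^2\le Cn/m$. ∎

**Reduction.** Condition on $G_1$. By Lemma 1, it suffices to work on the event $\eta\le M_1/(nm)$ for an arbitrary fixed $M_1$, on which the constants may now depend. Since $d\le n\le\mu=nm^2$,
$$
\eta\sqrt d\le\eta\sqrt\mu\le Cn^{-1/2}. \tag{3}
$$
Multiplying $\hat U$ on the right by an orthogonal matrix does not change the law of $\hat B$, up to the order and signs of its columns. We may thus assume that $A=\hat U'U$ is symmetric and positive definite. Its eigenvalues are the cosines of the principal angles between the two spaces, so
$$
\|A-I_q\|\le\eta,\qquad\|\hat U-U\|^2\le2\eta . \tag{4}
$$

Fix $d\in\mathcal D_n$ and put $N=qd$. Let $\Sigma_j=F_jF_j'$ be the Cholesky factorization, with $F_j$ lower triangular and with positive diagonal. Define
$$
F=\operatorname{diag}(F_1,\dots,F_q),\qquad K=(A\otimes I_d)F,\qquad w_i=K^{-1}y_i.
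$$
For $i\notin G_1$,
$$
W:=\mathbb Ew_iw_i'=I_N+\lambda F^{-1}\{(A^{-2}-I_q)\otimes I_d\}(F^{-1})' .
$$
Since $\lambda\|F^{-1}\|_{\rm op}^2\le1$, we have $\|W-I_N\|_{\rm op}\le C\eta$.

We can write $w_i=\Gamma\omega_i$, where $\omega_i$ lists the independent standardized scores and noise variables, and $\Gamma\Gamma'=W$. Hence $w_i$ has bounded sub-Gaussian norm. For every matrix $H$, independence and bounded fourth moments give
$$
\operatorname{var}(w_i'Hw_i)\le C\|\Gamma'H\Gamma\|^2\le C\|H\|^2. \tag{5}
$$
Put $\hat W_a=n_0^{-1}\sum_{i\in G_a}w_iw_i'$. By (F2) and a union bound, with probability tending to one, the eigenvalues of $\hat W_2$ lie in $[1/2,2]$ for every $d\in\mathcal D_n$. Condition also on $G_2$, and assume this event.

For a $q\times q$ matrix $Z$, define
$$
\tilde Z=A^{-1}ZA,\qquad M=F^{-1}(\tilde Z\otimes I_d)F,\qquad \mathcal L_Z(H)=MH-HM'.
$$
Since $\hat S_a=K\hat W_aK'$ and $(Z\otimes I_d)K=KM$,
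$$
\langle\Psi_5(Z),\Psi_6(Z)\rangle=\langle\mathcal L_Z\hat W_5,\mathcal L_Z\hat W_6\rangle_*,\qquad
\langle H_1,H_2\rangle_*=\operatorname{tr}(H_1'\hat W_2^{-1}H_2\hat W_2^{-1}).
$$
Introduce the quadratic forms
$$
\mathcal E(Z)=\|M-M'\|^2+\mu\|\tilde Z-\tilde Z'\|^2,\qquad
\mathcal E^*(Z)=\|M-M'\|_*^2+\mu\|\tilde Z-\tilde Z'\|^2 .
$$
They satisfy $\mathcal E/4\le\mathcal E^*\le4\mathcal E$. Both vanish on the $q$-dimensional space
$$
\mathcal K=\{Z:\tilde Z\text{ is diagonal}\}.
$$
Put $g_d=\min\{J_d(\lambda),\mu\}$. By (A2), $g_d\ge1/L$.

**Lemma 2.**

(a) $\|M-\tilde Z\otimes I_d\|^2\le\mathcal E(Z)$.

(b) $\mathcal E(Z)\ge cg_d\|Z\|^2$ for $Z\perp\mathcal K$.

(c) $\mathcal E(Z)\le CJ_d(\lambda)\|Z\|^2$ on some subspace of dimension $q+1$.

*Proof.* For $j<k$, put $a=\tilde Z_{jk}$, $b=\tilde Z_{kj}$ and $T=F_j^{-1}F_k$. Blocks $(j,k)$ and $(k,j)$ of $M$ are $aT$ and $bT^{-1}$. Thus $\mathcal E=2\sum_{j<k}E_{jk}$, where
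$$
E_{jk}=\|aT-b(T^{-1})'\|^2+\mu(a-b)^2 .
$$
Let $T_1=T-I$ and $T_2=(T^{-1})'-I$. We claim that
$$
a^2\|T_1\|^2+b^2\|T_2\|^2\le2E_{jk}. \tag{6}
$$
The matrix $T$ is lower triangular with positive diagonal entries $t_l$, so $\langle T_1,T_2\rangle=\sum_l(t_l-1)(t_l^{-1}-1)\le0$. If $ab\ge0$, the left side of (6) is therefore at most
$$
\|aT_1-bT_2\|^2\le2\|aT-b(T^{-1})'\|^2+2d(a-b)^2\le2E_{jk}.
$$
If $ab<0$, use $\|T_1\|^2\le\|T\|^2+d$ and $\|T_2\|^2\le\|T^{-1}\|^2+d$, together with
$$
a^2\|T\|^2+b^2\|T^{-1}\|^2\le\|aT-b(T^{-1})'\|^2,\qquad a^2+b^2\le(a-b)^2.
$$
This proves (6). Summing over pairs gives (a).

Next, $J(\Sigma_j,\Sigma_k)=\|T_1-T_2\|^2\le4\max(\|T_1\|^2,\|T_2\|^2)$. By (6), $\min(a^2,b^2)\le8E_{jk}/J_d(\lambda)$. Also $(a-b)^2\le E_{jk}/\mu$. Hence $a^2+b^2\le CE_{jk}/g_d$. By (4), the distance from $Z$ to $\mathcal K$ is at most $C$ times the norm of the off-diagonal part of $\tilde Z$. This gives (b).

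For (c), let $\tilde Z$ be a diagonal matrix plus a symmetric off-diagonal matrix supported on the pair that attains $J_d(\lambda)$. ∎

For matrices $Z_1,Z_2$, write $z_l=\|Z_l\|$ and $e_l=\mathcal E(Z_l)^{1/2}$, and put
$$
\mathfrak b(Z_1,Z_2)=n^{-1/2}(e_1z_2+z_1e_2+e_1e_2)+\frac dn\,z_1z_2 .
$$

**Lemma 3.** *Let $R$ be the symmetric bilinear form associated with $\hat Q_d-\mathcal E^*$. There is a random variable $\Xi_d$, with conditional second moment at most $C$, such that*
$$
|R(Z_1,Z_2)|\le\Xi_d\,\mathfrak b(Z_1,Z_2)\qquad\text{for all }Z_1,Z_2 .
$$
*The same holds for the form built from $G_3$ and $G_4$.*

*Proof.* First fix $Z_1,Z_2$, and write $\mathcal L_l=\mathcal L_{Z_l}$. We show that $R(Z_1,Z_2)$ has $L^2$ norm at most $C\mathfrak b$. Since $\mathfrak b$ is symmetric, it suffices to bound the terms before symmetrization.

By Lemma 2(a), $M$ is the sum of $\tilde Z\otimes I_d$ and a matrix of Frobenius norm at most $\mathcal E(Z)^{1/2}$. Accordingly, $\mathcal L_l=\mathcal L_l^0+\mathcal L_l^1$, where
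$$
\|\mathcal L_l^0\|_{\rm op}\le Cz_l,\quad\|\mathcal L_l^0\|_{\rm HS}\le Cdz_l,\quad
\|\mathcal L_l^1\|_{\rm op}\le Ce_l,\quad\|\mathcal L_l^1\|_{\rm HS}\le C\sqrt d\,e_l . \tag{7}
$$
Write $\hat W_a=W+\Delta_a$. The matrices $\Delta_5,\Delta_6$ are independent and centered. By (5), their covariance operators are bounded by $C/n$ times the identity. There are four contributions to $R$.

*The penalty.* By (3) and (4), $\sqrt\mu\,\|Z_l-\tilde Z_l\|\le Cn^{-1/2}z_l$. Also $\sqrt\mu\,\|\tilde Z_l-\tilde Z_l'\|\le e_l$. So replacing $Z_l$ by $\tilde Z_l$ in the penalty changes it by at most $C\mathfrak b$.

*The bias.* We have $\|\mathcal L_lI_N\|\le e_l$ and, by (3),
$$
\|\mathcal L_l(W-I_N)\|\le C\eta(\sqrt d\,z_l+e_l)\le Cn^{-1/2}(z_l+e_l).
$$
Hence $|\langle\mathcal L_1W,\mathcal L_2W\rangle_*-\langle\mathcal L_1I_N,\mathcal L_2I_N\rangle_*|\le C\mathfrak b$.

*The linear terms.* The $L^2$ norm of $\langle\mathcal L_1W,\mathcal L_2\Delta_6\rangle_*$ is at most
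$$
Cn^{-1/2}\|\mathcal L_1W\|\,\|\mathcal L_2\|_{\rm op}\le Cn^{-1/2}(e_1+n^{-1/2}z_1)(z_2+e_2)\le C\mathfrak b .
$$
The term that is linear in $\Delta_5$ is bounded in the same way.

*The product term.* Let $\mathcal G(H)=\hat W_2^{-1}H\hat W_2^{-1}$, so that $\|\mathcal G\|_{\rm op}\le4$. By independence and (7), the $L^2$ norm of $\langle\mathcal L_1\Delta_5,\mathcal L_2\Delta_6\rangle_*$ is at most
$$
\frac Cn\|\mathcal L_1'\mathcal G\mathcal L_2\|_{\rm HS}\le\frac Cn\big\{dz_1z_2+\sqrt d\,(e_1z_2+z_1e_2+e_1e_2)\big\}\le C\mathfrak b .
$$

To make the bound uniform, take an orthonormal eigenbasis of $\mathcal E$. Let $\Xi_d$ be the sum of $|R|/\mathfrak b$ over all $q^4$ ordered pairs of basis elements. Each component of a matrix $Z$ in this basis has norm at most $\|Z\|$ and $\mathcal E$-value at most $\mathcal E(Z)$. Expanding $Z_1$ and $Z_2$ proves the lemma. ∎

**Lemma 4.** *Put $r=r(d,g_d)$, and suppose that $\Xi_d(r+n^{-1/2})$ is below a sufficiently small constant. Then the $(q+1)$th smallest eigenvalue of $\hat Q_d$ is at least $cg_d$. The projection on the span of its $q$ lowest eigenvectors is within $C\Xi_dr$ of the projection on $\mathcal K$.*

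*Proof.* On $\mathcal K$, Lemma 3 gives $\hat Q_d(Z)\le\Xi_d(d/n)\|Z\|^2$. On $\mathcal K^\perp$, Lemmas 2(b) and 3 give
$$
|R(Z,Z)|\le C\Xi_d(r+n^{-1/2})\mathcal E(Z)\le\mathcal E(Z)/16,
$$
so $\hat Q_d\ge3\mathcal E/16$ there. By the Courant–Fischer theorem, the $q$ smallest eigenvalues are at most $\Xi_dd/n$, and the next is at least $cg_d$.

Let $Z=Z_0+Z_1$ be a unit eigenvector with eigenvalue $\tau\le\Xi_dd/n$, where $Z_0\in\mathcal K$ and $Z_1\perp\mathcal K$. Pairing the eigenvector equation with $Z_1$ gives
$$
\hat Q_d(Z_1)-\tau z_1^2=-R(Z_0,Z_1).
$$
Since $\tau z_1^2\le C\Xi_dr\,e_1^2$, the left side is at least $e_1^2/8$. The right side is at most
$$
\Xi_d\{n^{-1/2}e_1+(d/n)z_1\}\le C\Xi_dr\sqrt{g_d}\,e_1.
$$
Therefore $z_1\le Ce_1/\sqrt{g_d}\le C\Xi_dr$. Both spaces have dimension $q$, so the bound on the projections follows. ∎

**The choice of $\hat d$.** Apply Lemmas 3 and 4 to the forms built from $G_3$ and $G_4$. Because the grid is dyadic,
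$$
\mathbb E\sum_{d\in\mathcal D_n}\Xi_d^2(n^{-1/2}+d/n)^2\le C .
$$
Thus, simultaneously in $d$, these forms are at most $O_p(1)\{\mathcal E(Z)+\|Z\|^2\}$. Lemma 2(c) and $J_d(\lambda)\ge1/L$ give
$$
\max_{d\in\mathcal D_n}\hat g_d/J_d(\lambda)=O_p(1).
$$
Let $d^*$ minimize $r(d,g_d)$, and call the minimum $r^*$. Comparison with $d_0$ shows that $r^*\le Cn^{-1/2}$. By Lemma 4, $\hat g_{d^*}\ge cg_{d^*}$ with probability tending to one. Consequently,
$$
r\{\hat d,J_{\hat d}(\lambda)\}\le O_p(1)\,r(\hat d,\hat g_{\hat d})\le O_p(1)\,r(d^*,\hat g_{d^*})=O_p(r^*).
$$
For every $d\in\mathcal D_n$, we have $r(d,g_d)\le r\{d,J_d(\lambda)\}+r(d,\mu)$ and $r(d,\mu)\le2/(nm)$. It follows that
$$
r(\hat d,g_{\hat d})=O_p(\delta_n),\qquad \delta_n=\mathcal R_n^{1/2}+\frac1{nm}\le Cn^{-1/2}.
$$

**Conclusion.** The groups $G_5,G_6$ are independent of $\hat d$, so their variable $\Xi_{\hat d}$ is $O_p(1)$. By Lemma 4 and (4), the projection used in Step 3 is within $O_p(\delta_n)$ of the projection on the diagonal matrices.

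The matrix diagonalized in Step 3 is therefore within $O_p(\delta_n)$ of a diagonal matrix with independent standard normal entries. The reciprocal of the smallest gap between these entries is $O_p(1)$. The Davis–Kahan theorem gives $\|\hat V\Pi-I_q\|=O_p(\delta_n)$ for some signed permutation $\Pi$. By (4),
$$
\|\hat U\hat V\Pi-U\|^2\le2\|\hat V\Pi-I_q\|^2+4\eta,\qquad
\|\Pi'\hat V'A-I_q\|\le\|\hat V\Pi-I_q\|+\eta .
$$
These inequalities give the two assertions of Theorem 1. ∎

### Proof of Theorem 2

It suffices to prove the bound for each term separately. Note that $\ell^{1/2}$ satisfies the triangle inequality.

*The rotation.* Suppose the pair $(1,2)$ attains $J_\infty(\lambda)$. Let $R_\theta$ rotate the first two coordinates of $\mathbb R^q$ by $\theta\in[0,\pi/4]$. For a fixed $B_0$, we have $\ell(B_0R_\theta,B_0)\ge c\theta^2$.

Under the two loadings, the covariance matrices of the first $d$ coefficients have equal determinants. Direct calculation gives the divergence between the two laws of these coefficients as
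$$
\mathrm{KL}=\tfrac n2\sin^2\theta\;J(\Sigma_1,\Sigma_2). \tag{8}
$$
Let $d\to\infty$ and take $\theta^2=c/\{nJ_\infty(\lambda)\}$ with $c$ small. By (F3), the two laws are within $1/4$ in total variation. Every test between them errs with probability at least $3/8$ under one of them, which gives the second term.

*The loading space.* Let $\iota_1,\dots,\iota_p$ be the standard basis of $\mathbb R^p$. Since $p-q\ge\max(2,p/2)$, there are $M+1$ unit vectors $a$ orthogonal to $\iota_1,\dots,\iota_q$, at mutual distances at least $1/2$, with $M\ge2$ and $\log M\ge cp$. Put
$$
U_a=(\sqrt{1-\delta^2}\,\iota_1+\delta a,\ \iota_2,\dots,\iota_q).
$$
For small $\delta$, the corresponding loadings have pairwise loss at least $\delta^2/4$. Revealing the factor curves can only increase divergences, so the pairwise divergences are at most
$$
\frac{4\delta^2\,n\operatorname{tr}C_1}{2\lambda}\le2Lnmp\,\delta^2 .
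$$
With $\delta^2=c/(nm)$, this is an arbitrarily small multiple of $\log M$. Fano's method (Tsybakov, 2009, Theorem 2.5) gives the first term. ∎

### Proof of Corollary 1

By Feldman (1958) and Hájek (1958), two Gaussian laws are either mutually singular, or equivalent with finite divergence in both directions.

If some pair of factors is equivalent, data processing shows that $J_d(t)$ is bounded in $d$ and $t$. Theorem 2 then excludes $n\,\ell\to0$.

Now suppose all pairs are singular. If the divergences of some pair were bounded in $d$ and $t$, then letting $t\to0$ and $d\to\infty$ would give, by lower semicontinuity, a finite divergence between the two factor laws. This contradicts singularity. By monotonicity, for every $M$ there are therefore $d=2^ld_0$ and $t>0$ with $J_d(t)\ge M$. Since $\lambda\to0$, we get $\limsup n\mathcal R_n\le1/M$. Thus $n\mathcal R_n\to0$, and Theorem 1 applies. ∎

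### Proof of Theorem 3

Put $D_n=n^{1/(2-s)}$ if $s<1$, and $D_n=n$ if $s\ge1$. In both cases, $nD_n^s=n^{\kappa(s)}$.

**Upper bound.** Let $d$ be the largest element of $\mathcal D_n$ not exceeding $\min(D_n,\lambda^{-1/\alpha})$, or $d_0$ if there is none. Then $d\asymp\min(D_n,\lambda^{-1/\alpha})$. Conditions (A2) and (A3) give $J_d(\lambda)\ge cd^s$. Since $d^{2-s}\le Cn$,
$$
\mathcal R_n\le\frac C{nd^s}\le C\Big(n^{-\kappa(s)}+\frac{\lambda^{s/\alpha}}n\Big).
$$
Now apply Theorem 1.

**Lower bound.** All factors below are independent Gaussian processes, given their covariances. Divide the coefficient indices into blocks $\{b,\dots,2b-1\}$, for $b=1,2,4,\dots$. All covariances will be block diagonal.

*a) A reference model.* On block 1, give factor $j$ variance $j$. On block $b\ge2$, give every factor covariance $b^{-\alpha}I_b$. If $b\ge q$ and $j\ge2$, add $b^{s-\alpha}$ to the $j$th diagonal entry of this block for factor $j$. Call this addition the *spike* of factor $j$.

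The traces are bounded because $\alpha>\max(1,s)$. For large $L$, the first coefficient gives the rest of (A2), and it gives (A3) on any fixed bounded range of $d$.

For large $d$, consider either of the last two complete blocks within $\{1,\dots,d\}$. Its size $b$ is of order $d$, and $d^{-\alpha}\le b^{-\alpha}$. If $j<k$, then at the spike of factor $k$ the variances of the two factors, each increased by $d^{-\alpha}$, have ratio at least $b^s/2$. This coordinate alone contributes divergence at least $cd^s$. So (A3) holds for large $L$.

For the pair $(1,2)$, summing over the spikes gives
$$
J_\infty(\lambda)\le C+\sum_b\frac{b^{s-\alpha}}{b^{-\alpha}+\lambda}\le C\lambda^{-s/\alpha}.
$$
Theorem 2 now yields the first two terms of $\mathcal R^*$.

*b) Reduction for the third term.* We test $B_0$ against $B_0R_\theta$, using the same prior on the covariances under both hypotheses. We reveal the noise-free curves, which can only help the statistician. Factors $3,\dots,q$ remain as in the reference model and carry no information about $\theta$.

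We will choose a power of two $D\asymp D_n$ and change factors 1 and 2 only on the blocks $b\ge D$, independently across blocks. By (8) and (F3), the unchanged blocks contribute at most $C\theta^2nD^s$ to $\mathsf H^2$.

On a changed block, factor 2 will have covariance proportional to the identity. After a common rescaling, the coefficients of the two factors form independent $n\times b$ matrices $H_1,H_2$. Here $H_2$ is standard Gaussian, and $H_1$ has a mixture density $f$. We claim that this block contributes at most $\theta^2\mathcal I/4$ to $\mathsf H^2$, where
$$
\mathcal I=\mathbb E\|\nabla\log f(H_1)+H_1\|^2, \tag{9}
$$
provided $f$ is positive and smooth along almost every curve $t\mapsto H_1\cos t+H_2\sin t$.

Indeed, the derivative of the joint log-density along the rotation is $\langle\nabla\log f(H_1)+H_1,H_2\rangle$, whose second moment is $\mathcal I$. Integrate the derivative of the square root of the joint density over $[0,\theta]$. The Cauchy–Schwarz inequality and the rotation invariance of Lebesgue measure then give the claim.

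*c) The case $s\ge1$.* Take $D\in[8n,16n)$ and $v=D^{s-1-\alpha}$. On block $D$, give factor 2 covariance $vI_D$ and factor 1 covariance $vP$, where $P$ is a uniformly random projection of rank $D/2$. On later blocks, give both factors covariance $b^{-\alpha}I_b$. These later blocks are invariant under the rotation and contribute nothing to $\mathsf H^2$.

We check membership in $\mathcal F$. The traces increase by at most $Dv\le1$. A pair involving a factor $k\ge3$ is still separated by the spike of that factor, in one of the last two complete blocks other than $D$. For $d<2D$, the pair $(1,2)$ is separated by an unchanged block. For $d\ge2D$, put $t=d^{-\alpha}\le v$. The null space of $P$ contributes
$$
\frac D2\cdot\frac{v^2}{t(v+t)}\ge\frac{Dv}{4t}=\frac{D^{s-\alpha}d^\alpha}4\ge\frac{d^s}4 .
$$
So the prior is supported on $\mathcal F$ for large $L$.

The mixture law of $H_1$ is invariant under orthogonal transformations on the right, and $H_1H_1'$ is Wishart with $D/2$ degrees of freedom. A right-invariant law is determined by the law of its Gram matrix. Taking the ratio of the Wishart densities with $D/2$ and $D$ degrees of freedom (Muirhead, 1982, Theorem 3.2.1) gives
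$$
f(H)\propto\det(HH')^{-D/4}e^{-\|H\|^2/2}.
$$
The $2n$ rows of $H_1$ and $H_2$ are linearly independent almost everywhere, so the proviso after (9) holds. Since $\nabla\log f(H)+H=-(D/2)(HH')^{-1}H$,
$$
\mathcal I=\frac{D^2}4\,\mathbb E\operatorname{tr}(H_1H_1')^{-1}=\frac{D^2}4\cdot\frac n{D/2-n-1}\le nD\le nD^s .
$$

*d) The case $s<1$.* Take $D\in[D_n,2D_n)$. For each block $b\ge D$, put
$$
\nu=\lceil16b^{2-s}\rceil,\qquad\nu_0=\nu-b-1,\qquad\nu_1=\nu+n.
$$
Let $\Omega=G'G/\nu_0$, where $G$ is a standard Gaussian $\nu\times b$ matrix. Give factor 2 covariance $b^{-\alpha}I_b$ and factor 1 covariance $b^{-\alpha}\Omega^{-1}$.

We again check membership in $\mathcal F$. By (F1), with probability at least $1-2e^{-\nu/32}$, the singular values of $G$ lie in $[\sqrt\nu/2,3\sqrt\nu/2]$. The eigenvalues of $\Omega$ then lie in $[1/4,3]$.

Split the columns of $G$ into halves $G_{(1)}$ and $G_{(2)}$. The squared norm of the projection of $G_{(2)}$ on the column space of $G_{(1)}$ is $\chi^2$ with $b^2/4$ degrees of freedom. Hence, outside a further event of probability $e^{-cb^2}$,
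$$
\|\Omega-I_b\|^2\ge\frac{\|G_{(1)}'G_{(2)}\|^2}{\nu^2}\ge\frac{b^2}{32\nu}\ge cb^s .
$$
These bounds hold for all $b\ge D$ with prior probability tending to one. On that event the traces are bounded, and
$$
J\{\Omega^{-1}+tI_b,(1+t)I_b\}\ge c\|\Omega-I_b\|^2\ge cb^s,\qquad 0\le t\le1.
$$
This separates the pair $(1,2)$ as (A3) requires. The coordinate variances of factor 1 are at most $4b^{-\alpha}$, so the spikes still separate all other pairs. Thus $\mathcal F$ has prior probability $1-o(1)$ for large $L$.

Integrating out $\Omega$ gives the smooth positive density
$$
f(H)\propto\det(\nu_0I_b+H'H)^{-\nu_1/2}.
$$
With $\mathcal B=\nu_0(\nu_0I_b+H_1'H_1)^{-1}$, we have
$$
\|\nabla\log f(H_1)\|^2=\frac{\nu_1^2}{\nu_0}\operatorname{tr}(\mathcal B-\mathcal B^2),\qquad
\langle\nabla\log f(H_1),H_1\rangle=-\nu_1\operatorname{tr}(I_b-\mathcal B).
$$
Write $H_1=\tilde G\Omega^{-1/2}$, with $\tilde G$ an independent standard Gaussian $n\times b$ matrix. Then $\mathcal B$ has the eigenvalues of $(G'G+\tilde G'\tilde G)^{-1}G'G$. These are distributed as the eigenvalues of the leading $b\times b$ corner of a uniformly random projection $P$ of rank $\nu$ in $\mathbb R^{\nu_1}$.

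The entry $P_{11}$ is $\mathrm{Beta}(\nu/2,n/2)$. Since $P^2=P$,
$$
\mathbb EP_{12}^2=\frac{\mathbb E(P_{11}-P_{11}^2)}{\nu_1-1}=\frac{\nu n}{(\nu_1-1)\nu_1(\nu_1+2)} .
$$
Furthermore,
$$
\mathbb E\operatorname{tr}(\mathcal B-\mathcal B^2)=b(\nu_1-b)\,\mathbb EP_{12}^2,\qquad
\mathbb E\operatorname{tr}(I_b-\mathcal B)=\frac{nb}{\nu_1},\qquad
\mathbb E\|H_1\|^2=nb,
$$
where the last identity uses $\mathbb E\Omega^{-1}=I_b$. Substituting in (9),
$$
\mathcal I=nb\Big\{\frac{\nu\nu_1(\nu_1-b)}{\nu_0(\nu_1-1)(\nu_1+2)}-1\Big\}
=nb\,\frac{(b+1)\{(n+1)\nu_1-2\}+2\nu}{\nu_0(\nu_1-1)(\nu_1+2)}
\le\frac{7n^2b^2}{\nu^2}.
$$
This is at most $Cn^2b^{2s-2}$. Since $s<1$, the sum over the blocks $b\ge D$ is at most $Cn^2D^{2s-2}\le CnD^s$.

*e) Conclusion.* In both cases, (F3) shows that the two mixtures satisfy $\mathsf H^2\le C\theta^2nD^s$. Take $\theta^2=c/(nD^s)\asymp n^{-\kappa(s)}$, with $c$ small enough that their total variation distance is at most $1/4$.

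Under one of the mixtures, any estimator then has loss at least a constant multiple of $\theta^2$ with probability at least $3/8$. Subtracting the prior probability $o(1)$ of leaving $\mathcal F$ gives the third term of $\mathcal R^*$. The largest of the three terms is at least $\mathcal R^*/3$, which completes the proof. ∎
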